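# Compositional and Equilibrium-Free Stability Certification Beyond the Weighted Coupling Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**—Local delta dissipativity (LDD) certifies the equilibrium set of a nonsingular differential-algebraic interconnection from device certificates and one weighted coupling inequality. This paper replaces that inequality by two weaker conditions. The first lets the weights depend on which devices are in motion. For arbitrary LDD devices, it gives asymptotic stability of compact equilibrium sets and a region-of-attraction estimate. The second has no weights and is imposed at one equilibrium at a time. For certificates with quadratic bounds, including those of Krasovskii type, it gives local exponential convergence of each solution to a single equilibrium, even within a continuum. For linear networks with nonsingular supply-rate matrices, both conditions are exact. The first, imposed on each compact connected product of admissible feedthrough matrices, is necessary and sufficient for stability of compact equilibrium sets under all LDD devices. The second, imposed at every admissible feedthrough, is necessary and sufficient under all devices with quadratic bounds. Under the second condition alone, the quadratic storage bound cannot be replaced by any smaller power. An abstract ring network separates the three conditions.

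## I. Introduction

### A. Motivation and Literature Review

A modern grid connects many heterogeneous nonlinear devices, whose operating point is set by the whole network and keeps moving. Dissipativity theory [3], [4] splits the stability analysis of such a system into device certificates and a network test. Delta dissipativity [5] and Krasovskii passivity [6] place the supply rate on the time derivatives of the port variables, so that the certificates refer to no equilibrium.

Yang, Peng, Ru, Geng, and Liu [1] localized this notion as *local delta dissipativity* (LDD). Their main result [1, Theorem 2] shows that LDD devices and a weighted coupling inequality make the equilibrium set asymptotically stable. Algorithms are given in [2]. Subsequent work has changed the certificates: [7] obtains a fully decentralized equilibrium-set criterion from differential passivity, and [8] uses filtered ports at a given equilibrium. In all these results, the network test is a sufficient condition that makes one fixed sum of storage functions decrease. When it fails, one cannot tell whether the certificates or the test is at fault.

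The closest answers come from robust control. The structured singular value is exact for linear time-invariant uncertainty, while its scaled upper bound can be conservative [9], [10]. That bound becomes exact for time-varying uncertainty [11], [12]. Related converse theorems appear in [13], [14]. These results concern linear uncertainty or input–output stability, and they do not settle the question for LDD. An LDD device is finite-dimensional, time-invariant, and continuously differentiable, and its storage vanishes exactly where its vector field does. Moreover, the stability in question is local and concerns a set that may be a continuum.

### B. Contributions and Novelty

This paper keeps the nonsingular interconnection and the certificates of [1], and determines how far the coupling inequality can be weakened. It advances [1, Theorem 2] in three respects.

(i) **From one set of weights to layered weights.** For arbitrary LDD devices and nonlinear networks, Theorem 2 proves stability of compact equilibrium sets, together with a region-of-attraction estimate, under a strictly weaker condition.

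(ii) **From set convergence to point convergence, without weights.** For certificates with quadratic bounds, such as those computed in [2], Theorem 3 needs only a pointwise, weight-free condition. The equilibria then form a manifold locally, and each nearby solution converges exponentially to one of them.

(iii) **From sufficient to exact conditions.** For linear networks and nonsingular supply-rate matrices, Theorem 6 gives necessary and sufficient conditions for stability of compact equilibrium sets over both classes of devices. Theorem 7 and Section VI show that the quadratic storage bound in (ii) is sharp, and that the weight-free condition admits no region of attraction determined by the certificates alone.

Several ideas are borrowed. The weight-free condition is of structured-singular-value type [9]. Distributing a separating witness over several frequencies follows [11], [12]. The layered argument resembles nested Matrosov theorems [15] and max-type Lyapunov functions [16], and the reduction to strongly connected components is classical [17]. The last step of Theorem 3 is the generalized principle of linearized stability [18]; see [19], [20] for related length arguments. To our knowledge, the exact conditions for LDD and the devices that prove their necessity are new.

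### C. Organization

Section II sets up the model. Section III recalls LDD and introduces the two conditions. Section IV proves sufficiency, and Section V proves necessity for linear networks. Section VI gives an example, and Section VII closes the paper.

*Notations:* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the induced norm, and $v^*$ the conjugate transpose. We write $|v|_M^2=v^TMv$. The relation $a\asymp b$ means $c_1b\le a\le c_2b$ for constants $c_1,c_2>0$. Subscripts denote bus blocks, except that $S_\xi$, $S_e$ and similar symbols denote partial derivatives.

## II. Problem Formulation

### A. Dynamic and Static Buses

The buses $\mathcal V=\{1,\dots,N\}$ are divided into a nonempty dynamic set $\mathcal V_1$ and a static set $\mathcal V_2$. With $u_i,y_i\in\mathbb R^{m_i}$, their models are

$$\dot x_j=f_j(x_j,u_j),\quad y_j=h_j(x_j,u_j),\qquad j\in\mathcal V_1,\tag{1}$$

$$y_i=h_i(u_i),\qquad i\in\mathcal V_2.\tag{2}$$

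All maps are $C^1$. Stacked variables are written $x\in\mathbb R^n$ and $u,y\in\mathbb R^m$.

### B. Feedback Interconnection via the Network

The network imposes $u=-h_{net}(y)$, where $h_{net}$ is $C^1$. For a power network in voltage–current coordinates, $m_i=2$ and $h_{net}$ is linear [1]. The closed loop is

$$\dot x=f(x,u),\qquad 0=g(x,u):=u+h_{net}(h(x,u)).\tag{3}$$

Each bus is certified on an open region $\mathcal D_i$. Let $z=(x,u)$ and $\mathcal D=\prod_i\mathcal D_i$, and define

$$\mathcal D_G=\{z\in\mathcal D: g(z)=0\},\qquad \mathscr E=\{z\in\mathcal D_G:f(z)=0\}.$$

Let $C(z)$ be the Jacobian of $h_{net}$ at $h(z)$. Let $D(z)=\partial h/\partial u$ be the block-diagonal *feedthrough*.

**Assumption 1** (*Non-singularity*). The matrix $\partial g/\partial u=I+C(z)D(z)$ is nonsingular on $\mathcal D$.

On $\mathcal D_G$, the variable $u$ is therefore locally a $C^1$ function of $x$, and (3) is locally a $C^1$ ordinary differential equation. Neighborhoods and stability are understood relative to $\mathcal D_G$.

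### C. Problem Statement

Given the network and the supply rates, we seek the weakest coupling condition under which $\mathscr E$ is asymptotically stable, whichever devices stand behind the certificates.

## III. Local Delta Dissipativity and Coupling Conditions

### A. Definitions of Local Delta Dissipativity

For a real symmetric matrix $X_i$, let $w_i(a,b)=\mathrm{col}(a,b)^*X_i\,\mathrm{col}(a,b)$ and

$$R_i(D_i)=\begin{bmatrix}I\\D_i\end{bmatrix}^TX_i\begin{bmatrix}I\\D_i\end{bmatrix}.$$

A real matrix $D_i$ is *admissible* if $R_i(D_i)\succeq0$, and *strict* if $R_i(D_i)\succ0$.

**Definition 1** (*LDD* [1]). A dynamic bus is LDD$(X_j,\mathcal D_j)$ if there are a $C^1$ function $S_j(x_j,u_j)$ and class-$\mathcal K$ functions $\alpha_j,\beta_j,\gamma_j$ such that, on $\mathcal D_j$ and for every $\dot u_j$,

$$\alpha_j(|f_j|)\le S_j\le\beta_j(|f_j|),\tag{4}$$

$$\dot S_j\le w_j(\dot u_j,\dot y_j)-\gamma_j(|f_j|).\tag{5}$$

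Here $\dot S_j$ and $\dot y_j$ are given by the chain rule. A static bus is LDD$(X_i,\mathcal D_i)$ if $\partial h_i/\partial u_i$ is admissible on $\mathcal D_i$.

**Definition 2** (*Quadratic LDD*). An LDD dynamic bus is *quadratically LDD* if there are $b,c>0$ with $\beta_j(r)\le br^2$ and $\gamma_j(r)\ge cr^2$ for all small $r$.

The Krasovskii-type certificates of [2, Theorem 1] have $S_j=f_j^TP_jf_j$ and $\gamma_j(r)=\epsilon r^2$. They are all of this kind.

### B. Feedback Interconnection of LDD Subsystems

For $v\in\mathbb C^m$, define

$$q_i(C,v)=w_i\big(-(Cv)_i,\,v_i\big).\tag{6}$$

Note that $q_i(C,v)=q_i(C,\mathrm{Re}\,v)+q_i(C,\mathrm{Im}\,v)$. The coupling inequality of [1] asks for constants $p_1,\dots,p_N>0$ such that

$$\sum_{i\in\mathcal V}p_iq_i(C,v)\le0\quad\text{for all }v,\tag{7}$$

for every $C=C(z)$ with $z\in\mathcal D_G$.

Call $(C,D)$ an *admissible pair* if $D$ is block diagonal with admissible blocks and $I+DC$ is nonsingular. For $J\subset\mathcal V_1$, let

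$$\mathcal N_J(C,D)=\{v\in\mathbb C^m:\ ((I+DC)v)_i=0\ \text{ for all } i\notin J\}.\tag{8}$$

This subspace contains the output velocities that can occur when only the buses in $J$ are in motion. Let $\mathcal P$ be a set of admissible pairs.

**Condition 1** (*Layered weights*). For each nonempty $J\subset\mathcal V_1$, there are weights $p_j\ge0$, $j\in J$, not all zero, such that $\sum_{j\in J}p_jq_j(C,v)\le0$ for all $(C,D)\in\mathcal P$ and all $v\in\mathcal N_J(C,D)$.

**Condition 2** (*No weights*). For each nonempty $J\subset\mathcal V_1$, each $(C,D)\in\mathcal P$, and each $v\in\mathcal N_J(C,D)$, we have $\min_{j\in J}q_j(C,v)\le0$.

The two conditions differ in the order of quantifiers: Condition 2 amounts to choosing the weights after the pair and the vector. Both pass to subsets of $\mathcal P$. One may therefore verify them on all admissible pairs, using only the network and the $X_i$, or on a smaller set when some feedthroughs are known.

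**Lemma 1** (*Output velocities*). Let every bus be LDD, and let Assumption 1 hold.

1) At each $z\in\mathcal D_G$, the pair $(C(z),D(z))$ is admissible and $w_i(\dot u_i,\dot y_i)=q_i(C(z),\dot y)$. If $f_j=0$ for all $j\in\mathcal V_1\setminus J$, then $\dot y\in\mathcal N_J(C(z),D(z))$.
2) On any $\mathcal P$, inequality (7) implies Condition 1, and Condition 1 implies Condition 2.

*Proof.* 1) The left side of (5) is affine in $\dot u_j$. The right side is quadratic in $\dot u_j$ with leading matrix $R_j(D_j)$. Hence $D_j$ is admissible. Also $\det(I+DC)=\det(I+CD)\ne0$. Differentiating (3) gives $\dot u=-C\dot y$ and

$$(I+DC)\dot y=\frac{\partial h}{\partial x}f.\tag{9}$$

The right side vanishes at static buses and at buses with $f_j=0$.

2) For $v\in\mathcal N_J(C,D)$ and $i\notin J$, we have $v_i=D_ia$ with $a=-(Cv)_i$. Therefore

$$q_i(C,v)=a^*R_i(D_i)a\ge0,\qquad i\notin J.\tag{10}$$

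Dropping these terms from (7) gives Condition 1. The second implication is immediate. ∎

## IV. Stability Induced by the Relaxed Conditions

### A. Stability of General LDD Subsystems

Condition 1 arranges the dynamic buses in layers. Start with $J_1=\mathcal V_1$. Given $J_s\ne\emptyset$, take the weights for $J_s$, let $\mathcal B_s$ be their support, and put

$$S^s=\sum_{j\in\mathcal B_s}p_jS_j,\qquad J_{s+1}=J_s\setminus\mathcal B_s.$$

The process ends after $\bar s\le|\mathcal V_1|$ steps. Only these $\bar s$ sets $J_s$ are used below.

**Theorem 2** (*Stability under layered weights*). Let every bus be LDD, and let Assumption 1 hold. Suppose that Condition 1 holds on $\{(C(z),D(z)):z\in\mathcal D_G\}$. Then:

1) For each compact $Q\subset\mathcal D_G$, there is $\chi\in\mathcal K$ such that
$$V=\max\{S^1,\ \chi(S^2),\ \dots,\ \chi^{\circ(\bar s-1)}(S^{\bar s})\}$$
has the following property. For $l>0$, every connected component of $\{z\in\mathcal D_G:V\le l\}$ that lies in $Q$ is positively invariant, and its solutions converge to $\mathscr E$.
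2) Every nonempty compact subset of $\mathscr E$ that is open in $\mathscr E$ is asymptotically stable. This covers $\mathscr E$ itself when it is compact, and every isolated equilibrium.

*Proof.* 1) The derivative $\dot S^s$ is a continuous function on $\mathcal D_G$. Suppose that $S^{s'}(z)=0$ for all $s'<s$. By (4), $f_j(z)=0$ for $j\notin J_s$. Lemma 1, (5), and Condition 1 then give $\dot S^s\le-\sum_{j\in\mathcal B_s}p_j\gamma_j(|f_j|)$. Thus

$$S^{s'}=0\ \text{ for all } s'<s,\quad S^s>0\quad\Longrightarrow\quad\dot S^s<0.\tag{11}$$

For $a>0$, define

$$\psi(a)=\inf\Big\{\max_{s'<s}S^{s'}(z):\ 2\le s\le\bar s,\ z\in Q,\ S^s(z)\ge a,\ \dot S^s(z)\ge0\Big\},$$

with $\inf\emptyset=\infty$. This function is nondecreasing, and it is positive by (11) and compactness. Set

$$\chi(a)=\int_0^a\min\{1,\psi(\tau)\}e^{-\tau}d\tau.$$

Then $\chi\in\mathcal K$, $\chi(a)\le a$, and $\chi(a)<\psi(a)$.

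Let $z\in Q$ with $V(z)>0$, and let the index $s$ attain the maximum in $V$. If $s=1$, then $\dot S^1<0$ by (11). If $s>1$, then for every $s'<s$,

$$S^{s'}\le\chi^{\circ(s-s')}(S^s)\le\chi(S^s)<\psi(S^s).$$

The definition of $\psi$ now forces $\dot S^s<0$. Hence, along the solution from $z$, we have $V(z(t))<V(z)$ for all small $t>0$.

Let $\mathcal C\subset Q$ be a component of $\{V\le l\}$. It is closed in $\mathcal D_G$, hence compact. A solution in $\mathcal C$ keeps $V\le l$ for a further short time, by continuity if $V<l$ and by the preceding paragraph if $V=l$. It therefore never leaves $\mathcal C$ and exists for all $t\ge0$.

Along this solution, $V$ is continuous and strictly decreases to the right wherever it is positive. So $V$ is nonincreasing, and it is constant on the invariant $\omega$-limit set. Strict decrease forces this constant to be zero. Finally, $\{V=0\}=\mathscr E$.

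2) Let $\mathscr E'$ be such a subset. Choose an arbitrarily small compact neighborhood $Q$ of $\mathscr E'$ with $Q\cap\mathscr E=\mathscr E'$. Take $V$ from 1) and $0<l<\inf_{\partial Q}V$. A component of $\{V\le l\}$ that meets $Q$ misses $\partial Q$, so it lies in $Q$. Hence $\{z\in Q:V\le l\}$ is a positively invariant neighborhood of $\mathscr E'$, and its solutions converge to $\mathscr E'$. ∎

**Remark 1** (*Relation to* [1]). Under (7), there is one layer and $V=\sum_jp_jS_j$, which recovers [1, Theorem 2]. We have made compactness explicit. The proof in [1] uses it for $\mathscr E$. It is also needed for the branch of the sublevel set, as $\dot x=e^{-x}$ with $S=f^2$ shows.

### B. Stability of Quadratically LDD Subsystems

Under (7), solutions need not converge to a point. Consider an uncoupled planar bus with $X=0$, polar coordinates $(1+r,\theta)$, and $|r|<1/2$. The dynamics $\dot r=-r^3$, $\dot\theta=r^2$ are LDD with $S=r^2$, yet $\theta\to\infty$ whenever $r(0)\neq0$. Quadratic bounds exclude such drift, and they also make the weights unnecessary.

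**Theorem 3** (*Exponential convergence without weights*). Let the dynamic buses be quadratically LDD and the static buses LDD, and let Assumption 1 hold. Suppose that Condition 2 holds at the single pair $(C(z^\circ),D(z^\circ))$, where $z^\circ\in\mathscr E$. Then:

1) Near $z^\circ$, the set $\mathscr E$ is a $C^1$ manifold.
2) There are $M,\lambda>0$ such that each solution starting near $z^\circ$ converges to some $z^\infty\in\mathscr E$, with
$$|z(t)-z^\infty|\le Me^{-\lambda t}|f(z(0))|,\qquad t\ge0.$$

In particular, $z^\circ$ is Lyapunov stable, and it is exponentially stable if it is isolated. If $\mathscr E$ is compact and the hypothesis holds at each of its points, then $\mathscr E$ is asymptotically stable.

*Proof.* Near $z^\circ$, write (3) as $\dot x=\varphi(x)$, and let $A(x)=\partial\varphi/\partial x$. By (9), $\dot y=T(x)\varphi(x)$, where $T=(I+DC)^{-1}\partial h/\partial x$ is continuous. Below, $A,C,D,T$ without arguments denote values at $x^\circ$. Let $\Gamma$ be the set of all limits of $\varphi(x^\nu)/\varepsilon_\nu$ with $x^\nu\to x^\circ$ and $\varepsilon_\nu>0$.

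*Step 1: A limiting dissipation inequality.* Let $\eta\in\Gamma$. The solutions $x^\nu(t)$ from $x^\nu$ converge to $x^\circ$ uniformly on each interval $[0,\tau]$. The function $\varphi(x^\nu(t))/\varepsilon_\nu$ solves the linear equation with matrix $A(x^\nu(t))$, so it converges uniformly to $e^{At}\eta$.

Integrate (5) along $x^\nu(t)$, and use $S_j(\tau)\ge0$ and $S_j(0)\le b|f_j(0)|^2$. Dividing by $\varepsilon_\nu^2$ and passing to the limit gives

$$\int_0^\tau\Big[q_j(C,Te^{At}\eta)-c\,|(e^{At}\eta)_j|^2\Big]dt\ge-b|\eta_j|^2,\qquad j\in\mathcal V_1.\tag{12}$$

*Step 2: No eigenvector $\zeta$ of $A$ with eigenvalue $\mu$, $\mathrm{Re}\,\mu\ge0$, has both $\mathrm{Re}\,\zeta$ and $\mathrm{Im}\,\zeta$ in $\Gamma$.* Otherwise, adding (12) for these two vectors gives

$$\big[q_j(C,T\zeta)-c|\zeta_j|^2\big]\int_0^\tau e^{2t\,\mathrm{Re}\,\mu}dt\ge-b|\zeta_j|^2.$$

Letting $\tau\to\infty$ yields $q_j(C,T\zeta)\ge c|\zeta_j|^2$. For $J=\{j:\zeta_j\ne0\}$, the vector $T\zeta$ lies in $\mathcal N_J(C,D)$. This contradicts Condition 2.

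*Step 3: The equilibrium manifold.* Taking $x^\nu=x^\circ+\xi/\nu$ and $\varepsilon_\nu=1/\nu$ shows that $\mathrm{im}\,A\subset\Gamma$. By Step 2, $A$ is Hurwitz on $\mathrm{im}\,A$. Hence $\mathbb R^n=\mathrm{im}\,A\oplus\ker A$.

Let $\Pi$ be the projection onto $\mathrm{im}\,A$ along $\ker A$, and let $\pi(x)=\Pi\varphi(x)$. The map $x\mapsto(\pi(x),(I-\Pi)(x-x^\circ))$ has the invertible derivative $(A,I-\Pi)$ at $x^\circ$. It is therefore a local $C^1$ chart.

Suppose that $\pi(x^\nu)=0\ne\varphi(x^\nu)$ along a sequence $x^\nu\to x^\circ$. A subsequence of $\varphi(x^\nu)/|\varphi(x^\nu)|$ then converges to a unit vector in $\Gamma\cap\ker A$, contrary to Step 2. So $\mathscr E=\{\pi=0\}$ near $x^\circ$, which proves 1). Since $\varphi$ is $C^1$ in the chart and vanishes on $\{\pi=0\}$, we also have $|\varphi|\asymp|\pi|$.

*Step 4: Convergence.* Along solutions,

$$\dot\pi=\Pi A(x)\varphi=A\pi+\Pi\big(A(x)-A\big)\varphi.$$

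The last term is $o(|\pi|)$ as $x\to x^\circ$. A quadratic Lyapunov function for $A$ on $\mathrm{im}\,A$ thus gives $|\varphi(x(t))|\le M_0e^{-\lambda t}|\varphi(x(0))|$ while $x(t)$ stays in a small ball around $x^\circ$.

The distance travelled in that ball is at most $M_0|\varphi(x(0))|/\lambda$, which tends to zero as $x(0)\to x^\circ$. Solutions starting close enough therefore never leave the ball. Integrating the bound from $t$ to $\infty$, and using that $u$ is Lipschitz in $x$, proves 2). The remaining claims follow from 2) and, for compact $\mathscr E$, a finite cover. ∎

## V. Exact Stability Conditions for Linear Power Networks

Throughout this section, $h_{net}(y)=Cy$ with constant $C$, and every $X_i$ is nonsingular. The port dimensions are arbitrary. We fix $C$, the $X_i$, and the bus types, and abbreviate $q_i(v)=q_i(C,v)$.

**Definition 3** (*Realizations and boxes*). A *realization* is a choice of devices (1), (2), of any state dimensions, that are LDD$(X_i,\mathcal D_i)$ on some open regions and satisfy Assumption 1. It is *quadratic* if its dynamic buses are quadratically LDD. A *box* is a product $\mathcal F=\prod_i\mathcal F_i$ of nonempty compact connected sets of matrices such that $(C,D)$ is admissible for every $D\in\mathcal F$. We identify $\mathcal F$ with this set of pairs.

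### A. Destabilizing Devices

We first turn the failure of a condition into finitely many vectors.

**Lemma 4** (*Strict witnesses*).

1) Suppose that Condition 1 fails on a box. Then there are a nonempty $J\subset\mathcal V_1$, a box $\mathcal F'$ of strict matrices, elements $D^1,\dots,D^L\in\mathcal F'$, and real vectors $v^l\in\mathcal N_J(C,D^l)$ such that
$$\sum_{l=1}^Lq_j(v^l)>0\quad\text{for all }j\in J.\tag{13}$$
If the original box is a single point, so is $\mathcal F'$.
2) If Condition 2 fails at an admissible pair, then it fails at one with strict blocks.

*Proof.* Let Condition 1 fail for $J$ on the box $\mathcal F$. Consider the finite sums of vectors $(q_j(v))_{j\in J}$, with $v\in\mathcal N_J(C,D)$ real and $D\in\mathcal F$. They form a convex cone. If this cone missed the open positive orthant, a separating hyperplane would supply the weights of Condition 1. So (13) holds with some $D^l\in\mathcal F$.

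For admissible $D_i$ and small $\varepsilon>0$, define $D_i^\varepsilon$ by

$$\mathrm{graph}\,D_i^\varepsilon=(I+\varepsilon X_i)\,\mathrm{graph}\,D_i.$$

On a compact set of matrices, this map is continuous and tends uniformly to the identity as $\varepsilon\to0$. For $0\ne\zeta\in\mathrm{graph}\,D_i$,

$$\zeta^T(I+\varepsilon X_i)X_i(I+\varepsilon X_i)\zeta\ge\big(2\varepsilon-\varepsilon^2\|X_i\|\big)|X_i\zeta|^2>0.$$

Hence $D_i^\varepsilon$ is strict, and the image of a box is a box for small $\varepsilon$. If $v\in\mathcal N_J(C,D)$, then $(I+D^\varepsilon C)^{-1}(I+DC)v$ lies in $\mathcal N_J(C,D^\varepsilon)$ and tends to $v$. Strict inequalities on the $q_j$ therefore persist. This proves both parts. ∎

Buses outside $J$ will receive memoryless laws with admissible Jacobians. If such a bus must be dynamic, we add a decoupled state $\dot x=-x$ with storage $x^2$, which makes it quadratically LDD.

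Buses in $J$ will receive the following device; we omit the bus index. Given a strict $D$ and smooth maps $\bar u(\xi),\bar y(\xi)$, take the state $(\xi,a)$ and set

$$\begin{aligned}&\dot\xi=F(\xi,e),\qquad\dot a=G(\xi,e),\qquad e:=u-a-\bar u(\xi),\\&y=\bar y(\xi)+D\big(u-\bar u(\xi)\big).\end{aligned}\tag{14}$$

Its feedthrough is $D$ everywhere. Put

$$Z=\begin{bmatrix}\partial\bar u/\partial\xi\\\partial\bar y/\partial\xi\end{bmatrix},\qquad W=Z^TXZ,\qquad K=\begin{bmatrix}I\\D\end{bmatrix}^TXZ,\qquad R=R(D).$$

**Lemma 5** (*Dissipation residual*). For any $C^1$ function $S(\xi,e)$ and any $\dot u$, the device (14) satisfies $\dot S-w(\dot u,\dot y)\le H$, where

$$H:=S_\xi F-S_eG-F^TWF+\tfrac14\big|S_e^T-2KF\big|^2_{R^{-1}}.\tag{15}$$

*Proof.* Let $\nu=\dot u-(\partial\bar u/\partial\xi)F$. Then $\dot e=\nu-G$ and $w=F^TWF+2\nu^TKF+\nu^TR\nu$. Maximizing $\dot S-w$ over $\nu$ gives (15). ∎

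**Oscillator interconnection.** Two of our three constructions share the following setting. Let $(C,D)$ be admissible with strict blocks, and let $v^1,\dots,v^L\in\mathcal N_J(C,D)$. For $\xi=\mathrm{col}(\xi_1,\dots,\xi_L)$ with $\xi_l\in\mathbb R^2$, define

$$\Omega=\mathrm{blkdiag}(\Omega_0,2\Omega_0,\dots,L\Omega_0),\qquad\Omega_0=\begin{bmatrix}0&-1\\1&0\end{bmatrix},$$

$$Y\xi=\sum_{l=1}^L\frac1l\,[\,\mathrm{Re}\,v^l\ \ \mathrm{Im}\,v^l\,]\,\xi_l.$$

Each bus $i\notin J$ has the law $y_i=D_iu_i$. Each bus $j\in J$ has its own copy of (14), with feedthrough $D_j$, $\bar y=(Y\xi)_j$, and $\bar u=-(CY\xi)_j$. Assumption 1 holds everywhere. We use two facts.

- (O1) Suppose that $G(\xi,0)=0$ and that $F(\cdot,0)$ is the same at all buses of $J$. Then each solution of $\dot\xi=F(\xi,0)$ gives a solution of (3), with all copies equal to $\xi$, $a=0$, and $y=Y\xi$. Indeed, $Y\xi\in\mathcal N_J(C,D)$.
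- (O2) If $(F,G)$ vanishes only at $(\xi,e)=0$, then the origin is the only equilibrium. Indeed, $y=Du$ at an equilibrium, so $u=0$ and $a=0$.

At bus $j$, let $B(t)=e^{t\Omega^T}\Omega^TW\Omega\,e^{t\Omega}$, and define

$$\bar B=\frac1{2\pi}\int_0^{2\pi}B(t)\,dt,\qquad P=\frac1{2\pi}\int_0^{2\pi}tB(t)\,dt.$$

Different frequencies average out, so $\xi^T\bar B\xi=\frac12\sum_lq_j(v^l)|\xi_l|^2$. Integration by parts gives $\Omega^TP+P\Omega=\Omega^TW\Omega-\bar B$. Therefore

$$2\xi^TP\Omega\xi-\xi^T\Omega^TW\Omega\xi=-\tfrac12\sum_lq_j(v^l)|\xi_l|^2.\tag{16}$$

Finally, write $\eta=(\xi,e)$ and $S_0=\xi^TP\xi+2e^TK\Omega\xi+|e|^2$.

### B. Exact Stability Conditions

We can now state the main result.

**Theorem 6** (*Necessary and sufficient coupling conditions*). Let the network be linear and every $X_i$ nonsingular.

1) The set $\mathscr E$ is asymptotically stable in every realization in which it is nonempty and compact, if and only if Condition 1 holds on every box.
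2) The set $\mathscr E$ is asymptotically stable in every quadratic realization in which it is nonempty and compact, if and only if Condition 2 holds at every admissible pair $(C,D)$.

When the condition fails, the unstable realization can be taken smooth in 1) and linear in 2).

*Proof.* **Sufficiency.** Part 2) follows from Lemma 1 and Theorem 3.

For part 1), the compact set $\mathscr E$ meets finitely many connected components of $\mathcal D$, each in a compact piece. Enclose one piece in a product of connected open sets $\mathcal D_i'$ whose closures are compact subsets of $\mathcal D_i$. The images of these closures under $\partial h_i/\partial u_i$ form a box, by Assumption 1 and the argument of Lemma 1. Theorem 2, applied on $\prod_i\mathcal D_i'$, makes the piece asymptotically stable. The same then holds for the finite union $\mathscr E$.

**Necessity in 2).** By Lemma 4, there are a pair with strict blocks and a vector $v\in\mathcal N_J(C,D)$ such that $q_j(v)>0$ on $J$. Use the oscillator interconnection with $L=1$. Let $\kappa=\|R^{-1}\|$ and $K_1=K\Omega^2-\kappa K\Omega$, and choose

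$$F=(\Omega+\Lambda^{-2}I)\xi-\Lambda^{-1}K_1^Te,\qquad G=\kappa e,\qquad S=\Lambda|\xi|^2+S_0.$$

The constant $\Lambda$ is large and common to all buses.

With $\Omega\xi$ in place of $F$ and $S_0$ in place of $S$, identity (16) shows that (15) equals

$$-\tfrac12q_j(v)|\xi|^2+2e^TK_1\xi-2\kappa|e|^2+e^TR^{-1}e.$$

Restoring $F$ changes this by $O(\Lambda^{-1})|\eta|^2$. The term $\Lambda|\xi|^2$ of $S$ adds $2\Lambda^{-1}|\xi|^2-2e^TK_1\xi$, which cancels the cross term. Hence

$$H\le-\tfrac12q_j(v)|\xi|^2-\kappa|e|^2+O(\Lambda^{-1})|\eta|^2.$$

For large $\Lambda$, we obtain $S\asymp-H\asymp|\eta|^2\asymp|f_j|^2$. So the devices are linear and quadratically LDD on the whole space. By (O2), the origin is the only equilibrium. By (O1), it is unstable, since $|\xi(t)|=e^{t/\Lambda^2}|\xi(0)|$.

**Necessity in 1).** Take $J$, $\mathcal F'$, $D^l$, and $v^l$ from Lemma 4. Enlarge each $\mathcal F_i'$ to a connected open set $\mathcal O_i$ of strict matrices, so that $I+DC$ stays nonsingular on $\mathcal O=\prod_i\mathcal O_i$.

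*Step 1: Memoryless laws.* Let $E_J$ be the embedding of the coordinates of $J$ into $\mathbb R^m$, and let

$$U(D)=-C(I+DC)^{-1}E_J.$$

Call a bus $i\notin J$ *reached* if the block row $U_i$ is not identically zero on $\mathcal O$. Since $U$ is analytic, there are $D^0\in\mathcal O$ and $\zeta^0$ with $U_i(D^0)\zeta^0\ne0$ at every reached bus. Put $\zeta^l=l\zeta^0$ and $u^l=U(D^0)\zeta^l$. At a reached bus, the points $u_i^1,\dots,u_i^L$ are distinct.

For reached $i$, choose smooth paths $\Delta_i^l:\mathbb R\to\mathcal O_i$ that equal $D_i^l$ on $(-\infty,-1]$ and $D_i^0$ on $[0,\infty)$. Define

$$\hat h_i(u_i)=D_i^0u_i+\sum_l\Big[\Delta_i^l\Big(\varepsilon\log\frac{|u_i-u_i^l|}{\rho}\Big)-D_i^0\Big](u_i-u_i^l).$$

Here $\rho$ is small enough that the balls of radius $\rho$ around the $u_i^l$ are disjoint. The map $\hat h_i$ extends smoothly to the centers and equals $D_i^0u_i$ outside the balls. At $u_i^l$, it has value $D_i^0u_i^l$ and Jacobian $D_i^l$. In the $l$th ball, its Jacobian is within $O(\varepsilon)$ of the path $\Delta_i^l$, so it lies in $\mathcal O_i$ for small $\varepsilon$.

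For all other buses, let $\hat h_i(u_i)=D_i^0u_i$. Each bus $i\notin J$ receives the law $\hat h_i$.

*Step 2: A periodic motion with positive mean supply.* The map $u\mapsto u+C\hat h(u)$ has a nonsingular Jacobian everywhere. It is proper, because it differs from $(I+CD^0)u$ by a bounded function. By Hadamard's theorem, a proper local diffeomorphism of $\mathbb R^m$ is a diffeomorphism [21]. Hence the equations

$$u=-Cy,\qquad y=\hat h(u)+E_J\zeta\tag{17}$$

have a unique solution $u(\zeta),y(\zeta)$, which is smooth in $\zeta$ and satisfies $u(\zeta^l)=u^l$.

Let $\hat D^l$ be the Jacobian of $\hat h$ at $u^l$. The range of $\partial y/\partial\zeta$ at $\zeta^l$ consists of the real vectors in $\mathcal N_J(C,\hat D^l)$. This range contains $v^l$, for the following reasons. At reached buses, $\hat D_i^l=D_i^l$. At the other buses outside $J$, we have $(Cv^l)_i=0$ and hence $v_i^l=0$.

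We can therefore choose a smooth closed curve $\zeta(\tau)$ with $\zeta(\tau_l)=\zeta^l$ and $dy/d\tau=v^l$ at distinct parameters $\tau_l$. Traverse it at a smooth speed $\dot\tau=\omega(\tau)>0$. The supply to bus $j$ over one period is

$$\oint q_j(dy/d\tau)\,\omega(\tau)\,d\tau.$$

If $\omega$ approximates the sum of unit point masses at the $\tau_l$, then (13) makes this integral positive for every $j\in J$.

Rescaling time gives smooth $2\pi$-periodic functions $\bar u(\theta),\bar y(\theta)$. They satisfy the network equation and the laws outside $J$. For each $j\in J$, the function $W(\theta)=w_j(\bar u_j',\bar y_j')$ has a positive mean $\bar W$.

*Step 3: The dynamic devices.* At $j\in J$, use (14) with feedthrough $D_j^0$ and the maps $\bar u_j(\theta),\bar y_j(\theta)$. Here $\xi\in\mathbb R^2$ has polar coordinates $(1+r,\theta)$, and $\mathcal D_j=\{|r|<\frac12,\ |e|<1\}$. In (15), we have $F^TWF=W(\theta)\dot\theta^2$ and $KF=K(\theta)\dot\theta$, where $K(\theta)$ is a vector.

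Let $P(\theta)$ be a periodic function with $P'=W-\bar W$. Let $M=\Lambda+P+2e^TK$, with $\Lambda$ so large that $M\ge1$ for $|e|\le2$. With $\kappa=\|R^{-1}\|$, set

$$\dot\theta=r^2,\qquad\dot r=\sigma r^3+\frac{r\,e^T(\kappa K-r^2K')}{M},\qquad\dot a=\kappa e,$$

$$S=Mr^2+|e|^2.$$

Extend $\bar u_j,\bar y_j,F$ smoothly beyond $\mathcal D_j$ by cutoffs. The terms of (15) are

$$\begin{aligned}S_\theta\dot\theta&=(W-\bar W+2e^TK')r^4,\\S_r\dot r&=2\sigma Mr^4+2r^2e^T(\kappa K-r^2K'),\\S_eG&=2\kappa r^2e^TK+2\kappa|e|^2,\\S_e^T-2KF&=2e.\end{aligned}$$

They combine to give

$$H=-(\bar W-2\sigma M)r^4-2\kappa|e|^2+e^TR^{-1}e.$$

On $\mathcal D_j$, we have $|f_j|\asymp r^2+|e|$ and $S\asymp r^2+|e|^2$. For a small common $\sigma>0$, it follows that $H\le-c|f_j|^2$ and $c'|f_j|^2\le S\le c''|f_j|$, with positive constants. The device is therefore LDD. Assumption 1 holds because every feedthrough lies in $\mathcal O$.

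*Step 4: Instability.* At an equilibrium, $r_j=0$ and $e_j=0$, the added states vanish, and the angles $\theta_j$ are arbitrary. The angles determine $u$ continuously through (17), with $\zeta_j=\bar y_j(\theta_j)-D_j^0\bar u_j(\theta_j)$. They then determine each $a_j$. So $\mathscr E$ is a nonempty compact torus.

Now put $r_j=r$, $\theta_j=\theta$, $a_j=0$, and $u=\bar u(\theta)$. This solves (3) whenever $\dot\theta=r^2$ and $\dot r=\sigma r^3$. From every small $r(0)>0$, the solution reaches $r=1/4$. Hence $\mathscr E$ is unstable. ∎

### C. Discussion on the Role of the Weights

One may ask whether Theorem 3 really needs its quadratic storage bound. One may also ask whether it could provide an explicit region of attraction. The next result addresses both questions.

**Theorem 7** (*Instability at a single equilibrium*). Let the network be linear and every $X_i$ nonsingular. Suppose that Condition 1 fails at a single admissible pair. Then there are realizations, certified on the whole space and with the origin as their only equilibrium, that have the following properties.

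1) For each real $k>1$, there is a $C^1$ realization with $\beta_j(r)=O(r^{1+1/k})$ as $r\to0$ and $\gamma_j(r)=cr^2$, in which the origin is unstable. For $k=5$, its devices are polynomial.
2) For each $\rho>0$, there is a smooth quadratic realization with an unbounded solution starting within distance $\rho$ of the origin. The storage functions and the functions $\alpha_j,\beta_j,\gamma_j$ do not depend on $\rho$.

*Proof.* Use the oscillator interconnection with the vectors of Lemma 4, part 1). Define

$$d(\eta)=\frac{|e|^4+\sum_l(|\xi_l|^2-|\xi_1|^2)^2}{|\eta|^4}\in[0,L].$$

For $k\ge1$ and a parameter $\delta\in[d(\eta),L]$, let $\kappa=(k+1)\|R^{-1}\|$ and

$$F=|\eta|^{k-1}\big(\Omega+(\sigma-\delta)I\big)\xi,\qquad G=\kappa|\eta|^{k-1}e,$$

$$S=\Lambda|\xi|^{k+1}+|\eta|^{k-1}S_0.$$

Formula (15) contains no derivative of $F$, so $\delta$ may be treated as an independent variable. Work on the compact set

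$$\Sigma=\{(\eta,\delta):|\eta|=1,\ d(\eta)\le\delta\le L\}.$$

For $\sigma=0$, we have $H=H_1-\Lambda(k+1)\delta|\xi|^{k+1}$ on $\Sigma$, where $H_1$ is continuous and independent of $\Lambda$. We claim that $H_1<0$ wherever $\delta|\xi|=0$.

- If $\xi=0$, then $F=0$ and $S_e^T=(k+1)e$. Hence $H_1=-\kappa(k+1)+\frac14(k+1)^2e^TR^{-1}e<0$.
- If $\delta=0$, then $e=0$ and $|\xi_l|^2=1/L$. Hence $F=\Omega\xi$, $G=0$, and $S_e^T=2KF$. By (16) and (13), $H_1=-\frac1{2L}\sum_lq_j(v^l)<0$.

By compactness, $H<0$ on $\Sigma$ for large $\Lambda$. Likewise $S>0$ on $|\eta|=1$ for large $\Lambda$, since $S=1$ at the points with $\xi=0$. Fix such a $\Lambda$. Then fix a small common $\sigma>0$ that preserves $H<0$.

Since $\Omega$ is skew-symmetric, $|(\Omega+tI)\xi|\ge|\xi|$ for every real $t$. Homogeneity now gives, uniformly in $\delta\in[d(\eta),L]$,

$$|f_j|\asymp|\eta|^k,\qquad S\asymp|f_j|^{1+1/k},\qquad H\le-c|f_j|^2.\tag{18}$$

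1) Take $\delta=d(\eta)$. The vector field is smooth away from $\eta=0$ and homogeneous of degree $k>1$, so it is $C^1$. It is polynomial for $k=5$. By (18), the devices are LDD with the stated bounds, and (O2) applies.

If $|\xi_1|=\dots=|\xi_L|$ initially, then $\dot\xi=|\xi|^{k-1}(\Omega+\sigma I)\xi$ preserves these equalities and solves $\dot\xi=F(\xi,0)$. Along it, $\frac{d}{dt}|\xi|=\sigma|\xi|^k$. By (O1), the origin is unstable.

2) Take $k=1$ and $\delta=d+(L-d)\,\phi(\eta/\rho')$. Here $\phi$ is smooth, takes values in $[0,1]$, equals $1$ near zero, and vanishes for $|\eta|\ge1$. The vector field is smooth, and (18) holds with $S$ and all constants independent of $\rho'$. A solution as in 1) with $|\xi(0)|=\rho'$ grows exponentially. Choosing $\rho'$ small enough completes the proof. ∎

The construction also shows when the original inequality is already optimal. Consider the digraph with an edge from $j$ to $i$ whenever $C_{ij}\ne0$.

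**Corollary 8** (*All buses dynamic*). Let the network be linear, every $X_i$ nonsingular, and $\mathcal V_2=\emptyset$. Suppose that an admissible pair exists. Then the equivalent statements of Theorem 6, part 1), hold if and only if (7) is feasible for $(C_{\mathcal{BB}},\{X_i\}_{i\in\mathcal B})$ on each strongly connected component $\mathcal B$. Otherwise, Theorem 7 applies.

*Proof.* Order the components so that $C$ is block lower triangular. Let $\mathcal B$ be the first component that meets $J$. The diagonal blocks of $I+DC$ are nonsingular, so each $v\in\mathcal N_J(C,D)$ vanishes on the earlier components. If (7) is feasible on $\mathcal B$, then (10) shows that its weights on $\mathcal B\cap J$ satisfy Condition 1.

Conversely, suppose that (7) is infeasible on a component $\mathcal B$. Choose an admissible pair with strict blocks, as in Lemma 4, and assume that Condition 1 holds at this pair for $J=\mathcal B$. By triangularity, every $v_{\mathcal B}$ extends to an element of $\mathcal N_{\mathcal B}(C,D)$ that vanishes on the earlier components. So (7) holds on $\mathcal B$ with nonnegative weights. Their support $\mathcal A$ must be a nonempty proper subset of $\mathcal B$.

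Strong connectivity gives $C_{\mathcal A,\mathcal B\setminus\mathcal A}\ne0$. With $m_{\mathcal A}=\sum_{i\in\mathcal A}m_i$, the subspace

$$\{(-(C_{\mathcal{BB}}v)_{\mathcal A},\,v_{\mathcal A}):v\text{ real}\}\subset\mathbb R^{2m_{\mathcal A}}$$

therefore has dimension greater than $m_{\mathcal A}$. It meets the graph of $D_{\mathcal A}$ in a nonzero vector. Strictness makes the weighted sum positive there, which is a contradiction. Hence Condition 1 fails at this pair. ∎

## VI. An Illustrative Example

We use an abstract ring with scalar ports, on which every condition can be examined by hand. Its sign pattern is taken from a Bell inequality of Gisin [22].

### A. Settings

The ring consists of bus $0$ and $n_s\ge1$ stages in series, each with seven buses. In a stage, three buses receive the stage input. If their outputs form the vector $\zeta$, the other four buses receive $\Xi\zeta$, where

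$$\Xi=\begin{bmatrix}1&1&1\\1&-1&-1\\-1&1&-1\\-1&-1&1\end{bmatrix}.$$

The stage output is the sum of the outputs of these four buses. The first stage receives $y_0$, and the last stage delivers $u_0$.

Let $X_0=\mathrm{diag}(g_0^2,-1)$ with $g_0>0$, and let $X_i=\mathrm{diag}(1,-1)$ at all other buses. The network is linear and strongly connected, and $D=0$ gives an admissible pair.

### B. Verifying the Coupling Conditions

**Inequality (7) is infeasible for $g_0>(4\sqrt3)^{-n_s}$.** Assign a signal in $\mathbb R^3$ to each bus. This represents three real vectors $v^1,v^2,v^3$. Let $y_0$ be a unit vector.

For a stage input $s$, let the first three buses output orthogonal vectors of length $|s|$. The next four inputs then have length $\sqrt3|s|$, and we let each of those buses output $\sqrt3s$. Each stage thus multiplies its input by $4\sqrt3$. The sum $\sum_lq_i(v^l)$ equals zero for $i\ne0$ and $g_0^2\,48^{n_s}-1>0$ for $i=0$. No positive weights can satisfy (7).

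**If only bus $0$ is dynamic, Condition 1 holds on all admissible pairs exactly when $g_0\le6^{-n_s}$.** The only set to check is $J=\{0\}$. Admissible feedthroughs in the stages are real numbers in $[-1,1]$. The largest stage gain is therefore

$$\max_{\zeta\in\{\pm1\}^3}\sum_b|(\Xi\zeta)_b|=6.$$

The claim follows, since the extremal choice together with $D_0=0$ is an admissible pair.

**If all buses are dynamic, Condition 2 holds for $g_0<(1+10/\sqrt3)^{-n_s}$.** By (10), a violating vector is nonzero and has $q_i\ge0$ at every bus. Each stage then has gain at most $\max\sum_b|(\Xi\zeta)_b|$ over complex $\zeta$ with $|\zeta_a|\le1$. By convexity, we may take $|\zeta_a|=1$.

Put $t_b=|(\Xi\zeta)_b|^2$ and $c_{aa'}=\mathrm{Re}(\zeta_a\bar\zeta_{a'})$. Expanding the squares gives

$$\sum_bt_b=12,\qquad\sum_b(t_b-3)^2=16\sum_{a<a'}c_{aa'}^2.$$

The symmetric matrix $(c_{aa'})$ has trace $3$ and rank at most $2$, so its squared Frobenius norm is at least $9/2$. Hence $\sum_b(t_b-3)^2\ge12$. Since $t_b\le9$,

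$$24-2\sqrt3\sum_b\sqrt{t_b}=\sum_b(\sqrt{t_b}-\sqrt3)^2\ge\frac{12}{(3+\sqrt3)^2}=4-2\sqrt3.$$

Each stage therefore has gain at most $1+10/\sqrt3\approx6.774$, which is less than $4\sqrt3\approx6.928$. Going once around the ring forces $y_0=0$ and then $v=0$, a contradiction.

### C. Compositional Stability Certification

With static stages, Theorem 2 certifies a gain $g_0$ that exceeds anything allowed by (7) by a factor of at least $(2/\sqrt3)^{n_s}$.

With all buses dynamic, consider the range

$$(4\sqrt3)^{-n_s}<g_0<(1+10/\sqrt3)^{-n_s}.$$

Here [1, Theorem 2] does not apply. Nevertheless, Theorem 3 makes every equilibrium of every quadratic realization stable, with exponential convergence nearby. In the same range, Corollary 8 and Theorem 7 provide an unstable polynomial realization with the same supply rates.

The two theorems are thus sharp in two respects. The bound $\beta_j(r)\le br^2$ in Theorem 3 cannot be replaced by $br^{2-\epsilon}$ for any $\epsilon>0$. Also, the sublevel-set estimate of Theorem 2 has no counterpart under Condition 2 that depends only on the network and the certificates.

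## VII. Concluding Remarks

We have replaced the coupling inequality of [1] by two weaker conditions. Layered weights suffice for general LDD devices. With quadratic bounds, no weights are needed, and nearby solutions converge exponentially to individual equilibria. For linear networks with nonsingular supply-rate matrices, Theorem 6 shows that the resulting criteria for compact equilibrium sets cannot be weakened without further information about the devices.

Necessity here refers to the class of all devices that carry the given certificates, so a particular grid may be stable although both conditions fail. We have not proved necessity for nonlinear networks or singular supply-rate matrices. The new conditions are also harder to verify than one matrix inequality. Scalable tests for them, and their benefit on physical benchmarks, remain to be studied.

## References

[1] P. Yang, X. Peng, X. Ru, H. Geng, and F. Liu, "Compositional and equilibrium-free stability certification for power systems—Part I: Theory," arXiv:2506.11406.

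[2] P. Yang, Y. Su, X. Peng, H. Geng, and F. Liu, "Compositional and equilibrium-free stability certification for power systems—Part II: Algorithms and applications," arXiv:2506.11411.

[3] J. C. Willems, "Dissipative dynamical systems part I: General theory," *Arch. Ration. Mech. Anal.*, vol. 45, 1972.

[4] M. Arcak, C. Meissen, and A. Packard, *Networks of Dissipative Systems*. Springer, 2016.

[5] K. S. Schweidel and M. Arcak, "Compositional analysis of interconnected systems using delta dissipativity," *IEEE Control Syst. Lett.*, vol. 6, 2022.

[6] Y. Kawano, K. C. Kosaraju, and J. M. A. Scherpen, "Krasovskii and shifted passivity-based control," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[7] P. Yang, L. Yang, and F. Liu, "Decentralized and equilibrium-set-oriented stability analysis and control for power systems," arXiv:2609.00497.

[8] X. Ru, X. Peng, J. Chen, and F. Liu, "Port-shaping dissipativity for compositional stability analysis of heterogeneous power systems," arXiv:2611.15240.

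[9] A. Packard and J. Doyle, "The complex structured singular value," *Automatica*, vol. 29, 1993.

[10] O. Troeng, "Five-full-block structured singular values of real matrices equal their upper bounds," arXiv:2007.05222.

[11] A. Megretski and S. Treil, "Power distribution inequalities in optimization and robustness of uncertain systems," *J. Math. Syst. Estim. Control*, vol. 3, 1993.

[12] J. S. Shamma, "Robust stability with time-varying structured uncertainty," *IEEE Trans. Autom. Control*, vol. 39, 1994.

[13] S. Z. Khong and A. van der Schaft, "The converse of the passivity and small-gain theorems for input-output maps," arXiv:1707.00148.

[14] A. Kharitenko and C. W. Scherer, "On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities," arXiv:2210.14992.

[15] A. Loría, E. Panteley, D. Popović, and A. R. Teel, "A nested Matrosov theorem and persistency of excitation for uniform convergence in stable nonautonomous systems," *IEEE Trans. Autom. Control*, vol. 50, 2005.

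[16] S. N. Dashkovskiy, B. S. Rüffer, and F. R. Wirth, "Small gain theorems for large scale systems and construction of ISS Lyapunov functions," *SIAM J. Control Optim.*, vol. 48, 2010.

[17] A. N. Michel, R. K. Miller, and W. Tang, "Lyapunov stability of interconnected systems: Decomposition into strongly connected subsystems," *IEEE Trans. Circuits Syst.*, vol. 25, 1978.

[18] J. Prüss, G. Simonett, and R. Zacher, "On convergence of solutions to equilibria for quasilinear parabolic problems," *J. Differential Equations*, vol. 246, 2009.

[19] S. P. Bhat and D. S. Bernstein, "Arc-length-based Lyapunov tests for convergence and stability with applications to systems having a continuum of equilibria," *Math. Control Signals Syst.*, vol. 22, 2010.

[20] H. Saoud, "Equilibria in motion: Stability, tracking, and convergence," arXiv:2606.28422.

[21] W. B. Gordon, "On the diffeomorphisms of Euclidean space," *Amer. Math. Monthly*, vol. 79, 1972.

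[22] N. Gisin, "Bell inequalities: Many questions, a few answers," in *Quantum Reality, Relativistic Causality, and Closing the Epistemic Circle*. Springer, 2009.
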